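# Just Below Half the Cake: The Gain of Interference Alignment over TDMA in Multiple Unicast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple unicast topological interference management, if every message can achieve rate $1/2$, then orthogonal scheduling (TDMA) achieves rate $1/4$. We ask how this guarantee degrades when the capacity falls below $1/2$. For index coding and for binary wired networks with $K$ messages and symmetric capacity at least $1/2-\epsilon$, we show that the best case improvement over TDMA is $K^{\Theta(\epsilon)}$ up to constant factors, uniformly in $K$ and $\epsilon$. It is therefore bounded exactly when $\epsilon=O(1/\log K)$.

We then find exact exponents for two families of rates. When the capacity is at least $1/d$, for a fixed integer $d\ge3$, the best case improvement in index coding and wired networks is $K^{(d-2)/(d-1)}$ up to logarithmic factors, even if nonlinear schemes are allowed. Among networks that have a linear scheme sending $k$ symbols over exactly $2k+1$ uses of some finite field, with $k$ fixed, it is $K^{1/(2k)}$ up to logarithmic factors.

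All our upper bounds also apply to wireless networks. There we prove a weaker lower bound, which still exceeds every power of $\log K$ at every fixed degrees-of-freedom value below $1/2$.

## 1 Introduction

### 1.1 How stable is the quarter of the cake?

Jafar [1] introduced topological interference management, in which transmitters know only which links are present, and related it to index coding. One of his aims was to compare optimal schemes with TDMA. For networks with $K$ unicast messages, [1] contains two contrasting results.

1. If rate $1/2$ per message is achievable, then TDMA achieves $1/4$, and this constant is sharp [1, Theorems 4.5 and 4.6].
2. There are networks where rate $1/3$ is achievable over a finite field while TDMA achieves only $O(K^{-1/4})$ [1, Theorem 4.7], [2, Theorem 3].

Somewhere between these two rates, TDMA stops being approximately optimal. Where does this happen, and how quickly?

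One might expect a constant factor guarantee to survive at rate $0.49$. At that rate, the interferers at any destination must be almost perfectly aligned, and perfect alignment is what produces the TDMA schedule in the first result. We show that the guarantee survives at no fixed rate below $1/2$, in wired or wireless networks. For wired networks and index coding we also determine how fast it decays.

### 1.2 Example

The mechanism is visible at rate $2/5$. Label each source by a point $x=(x_0,x_1,x_2,x_3)\in\mathbb F_q^4$, and let it send two symbols over five channel uses along the vectors
$$(1,0,x_0,x_1,x_2)^T,\qquad (0,1,x_1,x_2,x_3)^T.$$
Let each destination hear, as interference, all sources on some line $\{y+a(1,s,s^2,s^3):a\in\mathbb F_q\}$.

Moving along this line changes both vectors by multiples of $(0,0,1,s,s^2)^T$. The interference therefore occupies at most three dimensions, however many interferers there are. For most choices of the line, the desired signal is linearly independent of these three dimensions.

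The lines also form an expanding family, so few of them avoid any large set of points. With about $q^4\log^2q$ randomly labeled messages, this limits TDMA to rate $O(1/q)$. One spare dimension at each destination has produced an unbounded improvement.

### 1.3 Relationship to Prior Work

Lubetzky and Stav [3] obtained improvements of $K^{1-o(1)}$ in index coding, with achievable rates that tend to zero. Blasiak, Kleinberg and Lubetzky [2] gave the example at rate $1/3$. Their code is linear over a finite field, so the linear equivalence in [1] carries it to wired networks but does not by itself provide a wireless scheme. The conflict distance bound is from [2, 5]. We know of no earlier study of the improvement as a function of the capacity.

The closest construction comes from Ramsey theory. Bradač [6, Section 2.4] uses a digraph on non-incident point–hyperplane pairs, and counts its independent sets by the method of Alon and Rödl [7]. The case $k=1$ of our Proposition B.3 is essentially his construction, and we use his counting argument for all $k$. The lower bound at rate $1/d$ is thus a translation of his work. The matching information theoretic upper bound, and the results above rate $1/3$, are the contributions of this paper.

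We also borrow the following ingredients.

- The lines in the example form Wenger's graph [8], and our reciprocal networks are induced subgraphs of a projective version of Chung's sum graphs [9].
- Algebraic curves keep the field size fixed, as in the multiplication algorithms of [16].
- The wireless construction uses a highly divisible shift, a device familiar from recurrence theorems [17].
- Our TDMA schedules use random partitions [11, 12] and Wigderson's neighborhood peeling [13]. Coloring graphs of bounded binary minrank was studied in [14].

## 2 Problem Statement

**Topology.** There are $K$ independent messages, each with one source and one destination. The set $\mathcal N(i)$ consists of the messages other than $i$ whose sources are heard by the destination of message $i$. All our examples have one message per source and per destination.

**Settings.** Following [1], a topology defines three problems.

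- In the *wired* problem over a finite field $\mathbb F$, each destination receives a linear combination of the signals it hears, with constant nonzero coefficients unknown to the sources.
- The *wireless* problem is the analogue over $\mathbb C$ with Gaussian noise. Rates are measured in degrees of freedom (DoF).
- In the *index coding* problem, one encoder broadcasts over a link of unit capacity, and the destination of $i$ knows all messages outside $\mathcal N(i)\cup\{i\}$.

Denote the normalized symmetric capacities (DoF) by $C_{\mathbb F}$, $C_{\mathbb C}$ and $C_{\rm IC}$. Arbitrary coding schemes are allowed. By [1, Theorem 4.1], $C_{\mathbb F}\le C_{\rm IC}$ and $C_{\mathbb C}\le C_{\rm IC}$.

**Graphs.** The *conflict graph* joins $i$ and $j$ if $j\in\mathcal N(i)$ or $i\in\mathcal N(j)$. The *alignment graph* joins distinct $i$ and $j$ if both belong to some $\mathcal N(w)$. A conflict is *internal* if its ends are connected in the alignment graph, and their distance in that graph is the *conflict distance*.

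**TDMA.** The symmetric rate $R_{\rm TDMA}$ of fractional orthogonal scheduling is the largest $r$ for which some random independent set of the conflict graph contains each message with probability at least $r$. Thus
$$R_{\rm TDMA}=1/\chi_f\le\alpha/K,$$
where $\chi_f$ and $\alpha$ are the fractional chromatic number and the independence number of the conflict graph.

**Best case improvement.** For $\sigma\in\{\mathbb F,\mathbb C,{\rm IC}\}$ and $0<R\le1/2$, let
$$G_\sigma(K,R)=\max\frac{C_\sigma}{R_{\rm TDMA}},$$
where the maximum is over topologies with at most $K$ messages and $C_\sigma\ge R$. Then $1\le G_\sigma\le G_{\rm IC}\le K$. In particular, upper bounds on $G_{\rm IC}$ apply in all three settings.

## 3 Linear Schemes

A *$(k,N)$ linear scheme* over a field $\mathbb F$ consists of precoding matrices $\mathbf V_i\in\mathbb F^{N\times k}$ and combining matrices $\mathbf U_i\in\mathbb F^{k\times N}$ such that
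$$\det(\mathbf U_i\mathbf V_i)\ne0,\qquad \mathbf U_i\mathbf V_j=0\quad\text{for }j\in\mathcal N(i).$$
It achieves rate (DoF) $k/N$ over that field [1, Section 3].

Equivalently, there are signal spaces $\mathcal V_i$ of dimension $k$ and interference spaces $\mathcal I_i=\ker\mathbf U_i$ such that
$$\mathcal V_i\oplus\mathcal I_i=\mathbb F^N,\qquad \mathcal V_j\subseteq\mathcal I_i\quad\text{for }j\in\mathcal N(i).\tag{1}$$
By (1), a scheme over a finite extension of $\mathbb F$ gives a scheme of the same rate over $\mathbb F$.

Most of our networks have the following form. Fix integers $k,\ell\ge1$, an abelian group $X$, and an additive map $\mathbf H:X\to\mathbb F^{(k+\ell)\times k}$. For each $f$ in a finite set $\mathcal F$, fix a subgroup $L_f\subseteq X$ and a matrix $\mathbf M_f\in\mathbb F^{k\times(k+\ell)}$ such that $\mathbf M_f\mathbf H(x)=0$ for all $x\in L_f$.

Call a triple $(x,y,f)$ *valid* if $\mathbf M_f\mathbf H(x-y)$ is invertible. A *coset network* assigns a valid triple $(x_i,y_i,f_i)$ to each message and sets
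$$\mathcal N(i)=\{j:x_j\in y_i+L_{f_i}\}.$$
Validity ensures that $i\notin\mathcal N(i)$.

**Lemma 3.1.** *Every coset network has a $(k,2k+\ell)$ linear scheme over $\mathbb F$.*

*Proof.* Take
$$\mathbf V_j=\begin{bmatrix}\mathbf I_k\\ \mathbf H(x_j)\end{bmatrix},\qquad \mathbf U_i=\mathbf M_{f_i}\begin{bmatrix}-\mathbf H(y_i)&\mathbf I_{k+\ell}\end{bmatrix}.$$
Then $\mathbf U_i\mathbf V_j=\mathbf M_{f_i}\mathbf H(x_j-y_i)$. ∎

**Hankel precoding.** Put $n=2k+\ell-1$. Identify $x=(x_0,\dots,x_{n-1})$ with the linear functional on polynomials of degree less than $n$ given by $x(t^w)=x_w$. Let
$$\mathbf H(x)=(x_{u+v})_{0\le u<k+\ell,\ 0\le v<k}.$$
For a monic polynomial $f$ of degree $\ell$, let the rows of $\mathbf M_f$ be the coefficient vectors of $f,tf,\dots,t^{k-1}f$. Then
$$\mathbf M_f\mathbf H(x)=\big(x(t^{u+v}f)\big)_{0\le u,v<k}.\tag{2}$$
The example of Section 1.2 has $k=2$ and $f=t-s$.

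## 4 Results

The proofs appear in Appendix C. Appendix A shows that replacing TDMA by partition multicast (CDMA) changes the improvements by at most a factor of two.

### 4.1 When is TDMA within a constant factor of capacity?

**Theorem 4.1.** *For all $K\ge1$ and $0\le\epsilon<1/2$,*
$$\tfrac15K^{\epsilon/1000}\ \le\ G_{\mathbb F_2}(K,\tfrac12-\epsilon)\ \le\ G_{\rm IC}(K,\tfrac12-\epsilon)\ \le\ 2K^{12\epsilon}.$$

**Corollary 4.1.** *For index coding and for binary wired networks, the best case improvement at capacity at least $1/2-\epsilon_K$ is bounded as $K\to\infty$ if and only if $\epsilon_K=O(1/\log K)$.*

At $\epsilon=0$, the upper bound is the factor of two from [1]. When the rate is fixed, the constants in the exponent can be brought much closer together.

**Theorem 4.2.** *Fix a finite field $\mathbb F$ and $0<R<1/2$. As $K\to\infty$,*
$$K^{1-2R-o(1)}\ \le\ G_{\mathbb F}(K,R)\ \le\ G_{\rm IC}(K,R)\ \le\ O\big(K^{(1-2R)/R}\log K\big).$$

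For $R=1/2-\epsilon$, the exponent thus lies between $2\epsilon$ and $4\epsilon+O(\epsilon^2)$.

### 4.2 The exact exponent at $1/d$ of the cake

**Theorem 4.3.** *Fix a finite field $\mathbb F$ and an integer $d\ge3$. There is $c=c(\mathbb F,d)>0$ such that, for all sufficiently large $K$,*
$$c\left(\frac K{\ln^2K}\right)^{\frac{d-2}{d-1}}\le G_{\mathbb F}(K,\tfrac1d)\le G_{\rm IC}(K,\tfrac1d)\le(3d-2)K^{\frac{d-2}{d-1}}.$$

At rate $1/3$, the exponent $1/4$ of [1, 2] can therefore be raised to $1/2$, and no linear or nonlinear scheme can raise it further. The theorem also shows that an improvement of $K^{1-o(1)}$ is possible only when the capacity tends to zero.

### 4.3 The exact exponent with one spare dimension

The rates $\Delta/(2\Delta+1)$ arise in [1] from the conflict distance bound. The schemes that attain them there send $\Delta$ symbols over $2\Delta+1$ channel uses. For schemes of this shape, the lower exponent of our construction is the correct one.

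**Theorem 4.4.** *Let $k\ge1$.*

*(a) If a network with $K$ messages has a $(k,2k+1)$ linear scheme over any field, then*
$$R_{\rm TDMA}\ge\frac{K^{-1/(2k)}}{320\,k\,\lceil\log_2 2K\rceil}.$$

*(b) Fix $k$ and a prime $p$. For all sufficiently large $K$, some network with at most $K$ messages has a $(k,2k+1)$ linear scheme over a finite field of characteristic $p$, and has*
$$R_{\rm TDMA}=O\big((K/\ln^2K)^{-1/(2k)}\big).$$

Our argument from conflict distance alone gives the exponent $1/k$ in (a). To halve it, we build the schedule from the signal spaces themselves.

### 4.4 Reciprocal networks

Call a network *reciprocal* if $j\in\mathcal N(i)$ implies $i\in\mathcal N(j)$. The example of [2] is explicit and reciprocal. Both properties can be retained at rates arbitrarily close to $1/2$.

**Theorem 4.5.** *For every $k\ge1$ and prime power $q\ge3$, there is an explicit reciprocal network with $K$ messages, $q^{2k}/2\le K\le2q^{2k}$, that has a $(k,2k+1)$ linear scheme over $\mathbb F_q$ and satisfies $R_{\rm TDMA}\le5kK^{-1/(4k)}$.*

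In the language of [2], undirected side information graphs with broadcast rate at most $2+1/k$ can have fractional clique cover number $\Omega_k(K^{1/(4k)})$. The case $k=1$ recovers the exponent of [2].

### 4.5 Wireless networks

The preceding constructions depend on the characteristic of the field. A construction over the integers shows that the threshold is also $1/2$ for wireless networks.

**Theorem 4.6.** *There is an absolute constant $c>0$ such that, for all $K\ge16$ and $0<\epsilon<1/2$,*
$$G_{\mathbb C}(K,\tfrac12-\epsilon)\ \ge\ c\exp\left(c\,\epsilon\sqrt{\frac{\ln K}{\ln\ln K}}\right).$$
*The bound is attained by linear schemes with integer coefficients, which also work over every field of sufficiently large characteristic.*

## 5 Discussion

In all three settings, $1/2$ is the only fixed rate $R\le1/2$ at which the best case improvement over TDMA is bounded. For index coding and binary wired networks, the transition takes place in a window of width $\Theta(1/\log K)$. These are extremal statements about specially designed topologies, and they do not predict the gain in a typical cellular layout.

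Two gaps remain. First, Theorem 4.4(a) concerns linear schemes of block length exactly $2k+1$. For longer or nonlinear schemes of the same rate, with $k\ge2$, our bounds place the exponent between $1/(2k)$ and $1/k$. Second, we have not determined whether the wireless improvement at a fixed positive DoF can be polynomial in $K$. A negative answer would mark a quantitative limit to the analogy between wired and wireless networks.

# Appendix

## A Conventional Access: TDMA and CDMA

A multicast transmission over $m$ channel uses serves a set of messages in which each has at most $m-1$ interferers. Every subgraph of the conflict graph on this set has average degree at most $2(m-1)$, so the set splits into $2m-1$ independent sets. Hence the symmetric rate of fractional partition multicast lies between $R_{\rm TDMA}$ and $2R_{\rm TDMA}$. Shanmugam, Dimakis and Langberg [4] show that fractional local coloring, even combined with partitioning, achieves at most $eR_{\rm TDMA}$.

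## B Common Tools

### B.1 Entropy profiles

A *profile of height $\beta$* is a monotone submodular function $\rho$ on sets of messages, with values in $[0,\beta]$, such that $\rho(\emptyset)=0$ and
$$\rho(S\cup\{i\})-\rho(S)\ge1\qquad\text{for all }i\text{ and all }S\subseteq\mathcal N(i).\tag{3}$$

**Lemma B.1.** *If $C_{\rm IC}\ge1/\beta$, the network has a profile of height $\beta$. If a network has a profile of height $\beta$, then:*

*(a) the subnetwork on any subset of $\mathcal N(i)$ has a profile of height $\beta-1$;*

*(b) every internal conflict has distance $\Delta$ satisfying $\Delta(\beta-2)\ge1$.*

Part (b) is the bound of [2, 5].

*Proof.* Consider an index code with output $Y$ and independent messages $W_i$, each of entropy $h$. Put $\rho(S)=H(Y\mid W_{S^c})/h$. For $i\notin S$,
$$\rho(S\cup\{i\})-\rho(S)=I\big(W_i;Y,W_{(S\cup\{i\})^c}\big)/h.$$
This is nonnegative and nonincreasing in $S$, so $\rho$ is monotone and submodular. For $S\subseteq\mathcal N(i)$, it tends to $1$ along reliable codes by Fano's inequality. Take a convergent subsequence along reliable codes whose rates approach $1/\beta$.

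Part (a) follows by restriction, since $\rho(\mathcal N(i))\le\beta-1$.

For (b), let $i_0,\dots,i_\Delta$ be an alignment path with $i_0\in\mathcal N(i_\Delta)$. Each consecutive pair has $\rho\le\beta-1$, and each single message has $\rho\ge1$. By submodularity, appending a vertex to the path increases $\rho$ by at most $\beta-2$. Therefore
$$1\le\rho(\{i_0,i_\Delta\})-\rho(\{i_0\})\le\Delta(\beta-2).\qquad∎$$

### B.2 Mixing of cosets

Let $X$ be the dual of a finite-dimensional $\mathbb F_q$-space $\mathcal C$, and let the $L_f$ be subspaces of $X$. Call the family *$T$-mixing* if each nonzero $g\in\mathcal C$ is annihilated by $L_f$ for at most a fraction $1/T$ of the $f\in\mathcal F$.

For $A\subseteq X$, write $\mu(A)=|A|/|X|$, and let $A_f(y)$ be the fraction of the coset $y+L_f$ that lies in $A$.

**Lemma B.2.** *For a $T$-mixing family and independent uniform $y$ and $f$,*
$$\mathbb E\big(A_f(y)-\mu(A)\big)^2\le\mu(A)/T.$$

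*Proof.* The characters of $X$ are $x\mapsto\psi(x(g))$, where $g\in\mathcal C$ and $\psi$ is a fixed nontrivial additive character of $\mathbb F_q$. Averaging over $L_f$ preserves this character if $L_f$ annihilates $g$, and sends it to zero otherwise. Apply Parseval's identity to the indicator of $A$. ∎

### B.3 Random Hankel networks

**Proposition B.3.** *Fix a finite field $\mathbb F$ and $k,\ell\ge1$. There is $c>0$ such that, for all sufficiently large $K$, some network with at most $K$ messages has a $(k,2k+\ell)$ linear scheme over a finite extension of $\mathbb F$ and has*
$$\chi_f\ge c\,(K/\ln^2K)^{\ell/(2k+\ell-1)}.$$

*Proof.* Let $n=2k+\ell-1$, and let $q$ be the largest power of $|\mathbb F|$ with $q^n\le K/\ln^2K$. Use Hankel precoding with $X=\mathbb F_q^n$. Let $\mathcal F$ consist of the monic irreducible polynomials of degree $\ell$, of which there are at least $q^\ell/(2\ell)$. Let $L_f$ be the annihilator of $f,tf,\dots,t^{2k-2}f$. Its index in $X$ is $D=q^{2k-1}$.

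The subspace $L_f$ annihilates a polynomial $g$ of degree less than $n$ exactly when $f$ divides $g$. A nonzero $g$ has at most $n/\ell$ such divisors. The family is therefore $T$-mixing with $T=q^\ell/(2n)$, and $T\ge128$ when $K$ is large.

For uniform $x-y$, the matrix $\mathbf M_f\mathbf H(x-y)$ is a uniform $k\times k$ Hankel matrix by (2). Such a matrix is invertible with probability $1-1/q\ge1/2$ [18]. Conditioning a uniform triple on validity thus increases the probability of any event by at most a factor of two.

Set
$$s_0=\lceil2D\ln T\rceil,\qquad m=\lceil s_0\ln T\rceil,\qquad K_0=\lfloor mT/128\rfloor.$$
Form a coset network from $K_0$ independent uniform valid triples. Note that $K_0\le DT\ln^2T\le K$.

Fix $m$ of the messages and reveal their triples in order. Let $A^{s}$ be the set of points not covered by the first $s$ cosets $y_i+L_{f_i}$, with $A^0=X$. If these messages form an independent set, then $x_s\in A^{s-1}$ for every $s$.

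Call step $s$ *shrinking* if, with $A=A^{s-1}$,
$$\mu(A)>1/T\qquad\text{and}\qquad A_{f_s}(y_s)\ge\mu(A)/2.$$
A shrinking step multiplies $\mu(A)$ by at most $1-1/(2D)$. There are therefore at most $s_0$ shrinking steps.

Given the past, the probability that $x_s\in A$ and step $s$ is not shrinking is at most $8/T$. Indeed, if $\mu(A)\le1/T$, it is at most $2/T$. Otherwise, Lemma B.2 and Chebyshev's inequality bound it by
$$2\cdot\mu(A)\cdot\frac4{T\mu(A)}=\frac8T.$$

A union bound over the positions of $m-s_0$ non-shrinking steps now bounds the expected number of independent $m$-sets by
$$\left(\frac{eK_0}m\right)^m2^m\left(\frac8T\right)^{m-s_0}\le\left(\frac e8\right)^mT^{s_0}\le\left(\frac{e^2}8\right)^m<1.$$
Some outcome therefore has $\alpha<m$, and so $\chi_f\ge K_0/m\ge T/256$. Since $q\ge(K/\ln^2K)^{1/n}/|\mathbb F|$, this is the claimed bound. Lemma 3.1 supplies the scheme. ∎

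## C Proofs

### C.1 Proof of Theorem 4.1

**Upper bound.** The bound is trivial if $\epsilon>1/6$ or if there is no interference. Otherwise $C_{\rm IC}\le1/2$, and it suffices to prove $\chi_f\le4K^{2\delta}$, where
$$\delta=\frac1{1/2-\epsilon}-2\le6\epsilon.$$

We first construct a random set $P$ that contains each message with probability at least $K^{-2\delta}$, such that no component of the alignment graph induced on $P$ contains a conflict. If $\delta=0$, Lemma B.1(b) lets us take all messages.

If $\delta>0$, all conflict distances are at least $\Delta=\lceil1/\delta\rceil$. Put $h=\lceil\Delta/2\rceil$, and let $B(i,r)$ be the ball of radius $r$ about $i$ in the alignment graph. Choose $r$ uniformly from $\{0,\dots,h-1\}$, and choose a uniformly random ordering of the messages. Put $i$ in $P$ if the first message $c_i$ of $B(i,r+1)$ lies in $B(i,r)$. By the inequality of arithmetic and geometric means,
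$$\Pr[i\in P]=\frac1h\sum_{r=0}^{h-1}\frac{|B(i,r)|}{|B(i,r+1)|}\ge K^{-1/h}\ge K^{-2\delta}.$$
If $i,j\in P$ are adjacent in the alignment graph, then $c_i\in B(j,r+1)$ and $c_j\in B(i,r+1)$, so $c_i=c_j$. Two messages in one component are thus at distance at most $2(h-1)<\Delta$ and cannot conflict.

Now, as in [1, Theorem 4.5], split the components into two groups. Color each component red or blue by a fair coin. Schedule $i\in P$ if it is red and all its interferers in $P$ are blue. The scheduled set is independent. The interferers of $i$ in $P$, if any, lie in a single component, which does not contain $i$. Hence $i$ is scheduled with probability at least $K^{-2\delta}/4$.

**Lower bound.** We use the tower of Garcia and Stichtenoth [15]: for each $k=16^m$ with $m\ge1$, there is a function field over $\mathbb F_{256}$ of genus at most $k$ with at least $15k$ rational places.

Fix a rational place $P_\infty$ and a set $E$ of $10k$ other rational places. The Riemann–Roch space $\mathcal L(aP_\infty)$ has dimension between $a+1-k$ and $a+1$. For $1\le\ell\le k$ we can therefore choose
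$$\mathcal A\subseteq\mathcal L((2k-1)P_\infty),\qquad\mathcal B\subseteq\mathcal L(3kP_\infty)$$
of dimensions $k$ and $k+\ell$, with bases $(a_v)$ and $(b_u)$. Their products lie in $\mathcal C=\mathcal L(5kP_\infty)$. Let $X=\mathcal C^*$ and $\mathbf H(x)=(x(b_ua_v))_{u,v}$.

Let $\mathcal F$ consist of the $\ell$-subsets of $E$. For $f\in\mathcal F$, let $L_f$ be spanned by the evaluations at the places in $f$. Choose a $k$-dimensional subspace $\mathcal B_f\subseteq\mathcal B$ of functions that vanish on $f$, and let the rows of $\mathbf M_f$ express a basis of $\mathcal B_f$ in the basis $(b_u)$. Then $\mathbf M_f\mathbf H(x)$ is the matrix of the bilinear form $(b,a)\mapsto x(ba)$ on $\mathcal B_f\times\mathcal A$, and it vanishes for $x\in L_f$.

A nonzero element of $\mathcal C$ vanishes on at most half of $E$. The family is therefore $2^\ell$-mixing.

For each $f$, some $z_f\in X$ makes this form nondegenerate. To see this, suppose the form of $z$ is degenerate, and pick nonzero $b$ and $a$ in its left and right kernels. Since $ba\ne0$, some $P\in E$ has $b(P)a(P)\ne0$. Adding evaluation at $P$ to $z$ adds a rank one matrix whose column and row lie outside the current column and row spaces. This raises the rank by one, and we repeat until the rank is $k$.

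Take one message, with triple $(x,x-z_f,f)$, for each $(x,f)\in X\times\mathcal F$. The number of messages is
$$K_0\le256^{5k+1}\,2^{10k}\le2^{58k}.$$
Let $S$ be a nonempty independent set, and let $A$ be its projection to $X$. Then $|S|/K_0\le\mu(A)$. Every $(x,f)\in S$ also satisfies $A_f(x-z_f)=0$, so Lemma B.2 gives $|S|/K_0\le2^{-\ell}/\mu(A)$. Multiplying the two bounds yields $\chi_f\ge2^{\ell/2}$.

If $K<2^{928}$, the claimed lower bound is less than $1$. Otherwise take the largest $k=16^m$ with $2^{58k}\le K$, so that $k>(\log_2K)/928$, and put $\ell=\lfloor2\epsilon k\rfloor$. If $\ell\ge1$, Lemma 3.1 gives the rate
$$\frac k{2k+\ell}\ge\max\left(\frac13,\ \frac12-\epsilon\right)$$
over $\mathbb F_{256}$, and hence over $\mathbb F_2$. It follows that
$$G_{\mathbb F_2}(K,\tfrac12-\epsilon)\ge\tfrac13\,2^{\ell/2}\ge\tfrac15\,2^{\epsilon k}\ge\tfrac15K^{\epsilon/1000}.$$
If $\ell=0$, the same chain holds because $G_{\mathbb F_2}\ge1$. ∎

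### C.2 Proof of Theorem 4.2

**Lower bound.** Given $\eta>0$, choose $k,\ell\ge1$ with $R\le k/(2k+\ell)\le R+\eta$. The exponent in Proposition B.3 exceeds $\ell/(2k+\ell)\ge1-2R-2\eta$. Now let $\eta\to0$.

**Upper bound.** By Lemma B.1, all conflict distances are at least $\Delta=\lceil R/(1-2R)\rceil$. Form a bipartite graph with nodes $s_i$ and $d_i$ for each message, joining $s_j$ to $d_i$ when $j\in\mathcal N(i)$. A path of length $2m+1$ from $s_i$ to $d_i$ gives an internal conflict of distance at most $m$. Hence $s_i$ and $d_i$ are at distance at least $2\Delta+1$.

Let $B_r(i)$ be the ball of radius $r$ about $s_i$ if $r$ is even, and about $d_i$ if $r$ is odd. For $r<\Delta$, the sets $B_r(i)$ and $B_{r+1}(i)$ are disjoint.

Put $J=\lceil\log_24K\rceil$. Choose $r\in\{0,\dots,\Delta-1\}$ and $p\in\{2^{-1},\dots,2^{-J}\}$ independently and uniformly. Mark each node independently with probability $p$. Schedule $i$ if $B_r(i)$ contains a marked node and $B_{r+1}(i)$ contains none.

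The scheduled set is independent. Indeed, if $j\in\mathcal N(i)$, then $B_r(j)\subseteq B_{r+1}(i)$ for even $r$, and $B_r(i)\subseteq B_{r+1}(j)$ for odd $r$.

Fix $i$ and put $\tau=(2K)^{1/\Delta}$. Since $|B_0(i)|=1$ and $|B_\Delta(i)|\le2K$, some $r<\Delta$ has $|B_{r+1}(i)|\le\tau|B_r(i)|$. One of the available values of $p$ satisfies $1/4<p|B_{r+1}(i)|\le1/2$. For these choices, $i$ is scheduled with probability at least
$$\tfrac12\big(1-e^{-1/(4\tau)}\big)\ge\frac1{16\tau}.$$
Thus $\chi_f\le16\Delta J(2K)^{1/\Delta}$. Finally, $1/\Delta\le(1-2R)/R$. ∎

### C.3 Proof of Theorem 4.3

The lower bound is Proposition B.3 with $k=1$ and $\ell=d-2$.

For the upper bound, we prove by induction on $d\ge2$ that a network with $K$ messages and a profile of height $d$ satisfies
$$\chi_f\le(3d-2)K^{(d-2)/(d-1)}.$$
For $d=2$, there are no internal conflicts by Lemma B.1(b), and the red–blue schedule of Appendix C.1 gives $\chi_f\le4$.

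Let $d\ge3$ and $\theta=K^{(d-2)/(d-1)}$. While some remaining message has at least $\theta$ remaining interferers, remove the set $P$ of those interferers. By Lemma B.1(a) and induction,
$$\chi_f(P)\le(3d-5)|P|^{1-\frac1{d-2}}\le(3d-5)\,|P|\,K^{-\frac1{d-1}}.$$
These bounds sum to at most $(3d-5)\theta$.

Every message left at the end has fewer than $\theta$ remaining interferers. The remaining conflict graph can therefore be colored greedily with at most $2\theta+1\le3\theta$ colors. Time sharing among all the parts gives $\chi_f\le(3d-2)\theta$. ∎

### C.4 Proof of Theorem 4.4

Part (b) is Proposition B.3 with $\mathbb F=\mathbb F_p$ and $\ell=1$.

For (a), take the spaces in (1), with $\dim\mathcal V_i=k$ and $\dim\mathcal I_i=k+1$. Use the subspace distance
$$\operatorname{dist}(\mathcal X,\mathcal Y)=\dim(\mathcal X+\mathcal Y)-\dim(\mathcal X\cap\mathcal Y).$$
For $r\ge-1$, define sets of messages
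$$B_r(i)=\begin{cases}\{v:\operatorname{dist}(\mathcal V_i,\mathcal V_v)\le r\},&r\text{ even},\\ \{v:\operatorname{dist}(\mathcal I_i,\mathcal V_v)\le r\},&r\text{ odd}.\end{cases}$$
Note that $B_{-1}(i)=\emptyset$ and $i\in B_0(i)$.

**Witnesses.** Let $0\le r<2k$. For each pair $(i,v)$ with $v\in B_r(i)$, we fix a subspace $Y_{iv}$, called a witness, as follows.

If $r=2s$, put $\theta=k-s\ge1$. Then
$$\begin{aligned}v\in B_r(i)&\iff\dim(\mathcal V_i\cap\mathcal V_v)\ge\theta,\\ v\in B_{r+1}(i)&\iff\dim(\mathcal I_i\cap\mathcal V_v)\ge\theta,\\ v\in B_{r-1}(i)&\iff\dim(\mathcal I_i\cap\mathcal V_v)\ge\theta+1.\end{aligned}\tag{4}$$
Let $Y_{iv}$ be a $\theta$-dimensional subspace of $\mathcal V_i\cap\mathcal V_v$.

If $r=2s+1$, put $\theta=k+s+1\le2k$. Then
$$\begin{aligned}v\in B_r(i)&\iff\dim(\mathcal I_i+\mathcal V_v)\le\theta,\\ v\in B_{r+1}(i)&\iff\dim(\mathcal V_i+\mathcal V_v)\le\theta,\\ v\in B_{r-1}(i)&\iff\dim(\mathcal V_i+\mathcal V_v)\le\theta-1.\end{aligned}\tag{5}$$
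Let $Y_{iv}$ be a $\theta$-dimensional subspace containing $\mathcal I_i+\mathcal V_v$.

In both cases, the *witnesses of $v$* are the distinct subspaces $Y_{iv}$ obtained as $i$ varies.

**The schedule.** Put $J=\lceil\log_22K\rceil$. Choose $r\in\{0,\dots,2k-1\}$ and $p\in\{2^{-1},\dots,2^{-J}\}$ independently and uniformly. Mark each message independently with probability $p$. Each marked message activates each of its witnesses independently with probability $1/2$.

- For even $r$, schedule $i$ if $\mathcal V_i$ contains an active subspace and $\mathcal I_i$ contains none.
- For odd $r$, schedule $i$ if $\mathcal I_i$ lies in an active subspace and $\mathcal V_i$ lies in none.

Since $\mathcal V_j\subseteq\mathcal I_i$ for $j\in\mathcal N(i)$, neither rule can schedule both $i$ and $j$. The scheduled set is independent.

**A good radius for each message.** Fix $i$, and write $b_r=|B_r(i)|$ and $\tau=2K^{1/(2k)}$. Since $b_0\ge1$ and $b_{2k}\le K$, there is a smallest $r\in\{0,\dots,2k-1\}$ with $b_{r+1}\le\tau b_r$. By minimality, $b_r\ge1$ and $b_{r-1}\le b_r/2$.

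The set $Z=B_r(i)\setminus B_{r-1}(i)$ therefore has at least $b_r/2$ elements, and
$$m:=|Z\cup B_{r+1}(i)|\le(2\tau+1)|Z|.$$
Take the available value of $p$ with $1/4<pm\le1/2$. Consider the event that exactly one element $v$ of $Z\cup B_{r+1}(i)$ is marked, and that $v\in Z$. Its probability is at least
$$|Z|\,p\,(1-pm)\ge\frac{|Z|}{8m}\ge\frac1{20\tau}.$$

Condition on any marking for which this event holds.

For even $r$, by (4), a witness lying in $\mathcal I_i$ can only be activated by a member of $B_{r+1}(i)$, and hence only by $v$. Since $v\notin B_{r-1}(i)$, the only possible such witness is $\mathcal I_i\cap\mathcal V_v$. It differs from $Y_{iv}$, because $\mathcal V_i\cap\mathcal I_i=0$ and $\theta\ge1$.

For odd $r$, the same argument with (5) shows that the only possible active witness containing $\mathcal V_i$ is $\mathcal V_i+\mathcal V_v$, activated by $v$. It differs from $Y_{iv}$, because $\mathcal V_i+\mathcal I_i$ has dimension $2k+1>\theta$.

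In either case, with probability at least $1/4$, message $v$ activates $Y_{iv}$ and does not activate the one possible obstruction. Message $i$ is then scheduled. Accounting for the choices of $r$ and $p$,
$$R_{\rm TDMA}\ge\frac1{2kJ}\cdot\frac1{80\tau}=\frac{K^{-1/(2k)}}{320\,kJ}.\qquad∎$$

### C.5 Proof of Theorem 4.5

Write $\mathbb F_{q^{2k+1}}=\mathbb F_q(\omega)$, and let $\mathcal P_m$ be the $\mathbb F_q$-span of $1,\omega,\dots,\omega^{m-1}$. The group $\Gamma=\mathbb F_{q^{2k+1}}^*/\mathbb F_q^*$ has odd order $1+q+\dots+q^{2k}$. For $x\in\Gamma$, put
$$\mathcal V_x=x\mathcal P_k,\qquad\mathcal I_x=x^{-1}\mathcal P_{k+1}.$$
The messages are the elements $x$ with $\mathcal V_x\cap\mathcal I_x=0$.

An element fails this condition only if $x^2=b/a$ in $\Gamma$ for some nonzero $a\in\mathcal P_k$ and $b\in\mathcal P_{k+1}$. Squaring is a bijection of $\Gamma$, so the number of failures is at most
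$$\frac{(q^k-1)(q^{k+1}-1)}{(q-1)^2}\le\frac{|\Gamma|}{q-1}\le\frac{|\Gamma|}2.$$
Thus $q^{2k}/2\le|\Gamma|/2\le K\le|\Gamma|\le2q^{2k}$.

Let messages $x$ and $y$ interfere with each other if $xy=\omega+a$ in $\Gamma$ for some $a\in\mathbb F_q$. In that case
$$\mathcal V_y=x^{-1}(\omega+a)\mathcal P_k\subseteq\mathcal I_x.$$
In particular $y\ne x$, and (1) holds.

Katz [10] proved that $\big|\sum_{a\in\mathbb F_q}\chi(\omega+a)\big|\le(n-1)\sqrt q$ for every nontrivial multiplicative character $\chi$ of $\mathbb F_{q^n}=\mathbb F_q(\omega)$. For an independent set $S$, the equation $xy=\omega+a$ has no solution with $x,y\in S$. Counting solutions with the characters of $\Gamma$ and using Parseval's identity gives
$$0\ge\frac{q|S|^2}{|\Gamma|}-2k\sqrt q\,|S|.$$
Hence $R_{\rm TDMA}\le\alpha/K\le4k/\sqrt q\le5kK^{-1/(4k)}$. ∎

### C.6 Proof of Theorem 4.6

**The network.** Let $1\le\ell\le k$ and $n=2k+\ell-1$. Use Hankel precoding with $X=\mathbb Z^n$. The vector $\gamma(s)=(1,s,\dots,s^{n-1})$ represents evaluation at $s$.

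Let $\mathcal F$ consist of the $\ell$-subsets of $\{1,\dots,2n\}$. Identify each subset $f$ with the monic polynomial that has those roots. Let $L_f$ be the integer span of the vectors $\gamma(s)$ with $s\in f$. By (2), $\mathbf M_f\mathbf H$ vanishes on $L_f$.

Put
$$Q=(2n)!,\qquad z=Q\sum_{s=2n+1}^{2n+k}\gamma(s).$$
By (2), $\mathbf M_f\mathbf H(z)=Q\,\mathbf W\operatorname{diag}(f(s))\,\mathbf W^T$, where $\mathbf W$ is the Vandermonde matrix of the points $s=2n+1,\dots,2n+k$. Its determinant is nonzero and has no prime factor above $3n$.

Set
$$\Lambda=4^\ell(3n)^{3n+2},\qquad b=n\ell\Lambda(2n)^n.$$
Take one message, with triple $(x,x-z,f)$, for each $x\in\{1,\dots,b\}^n$ and $f\in\mathcal F$. Lemma 3.1 gives rate $k/(2k+\ell)$ over $\mathbb C$ and over every field of characteristic greater than $3n$. The number of messages $K_0=b^n|\mathcal F|$ satisfies
$$\ln K_0=O\big(k^2\ln(k+1)\big).\tag{6}$$

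**A Fourier estimate.** Let $w_f=\sum_{s\in f}t_s\gamma(s)$, where the $t_s$ are independent and uniform on $\{0,\dots,\Lambda-1\}$. Write $\phi_f(\xi)=\mathbb E\,e^{2\pi\mathrm i\,\xi\cdot w_f}$. We claim that, for every $\xi\in(\mathbb R/\mathbb Z)^n$,
$$\big|1-e^{2\pi\mathrm i\,\xi\cdot z}\big|^2\ \mathbb E_f|\phi_f(\xi)|^2\le8\cdot2^{-\ell}.\tag{7}$$

Let $\|\cdot\|$ denote distance to the nearest integer. Call $s\in\{1,\dots,2n\}$ *small* if $\|\xi\cdot\gamma(s)\|\le2^\ell/\Lambda$.

Suppose first that at most $n$ points are small. Then a fraction at most $2^{-\ell}$ of the sets $f$ consist entirely of small points. Any other $f$ contains a point $s$ that is not small, and the geometric series bound gives
$$|\phi_f(\xi)|\le\frac1{2\Lambda\|\xi\cdot\gamma(s)\|}\le2^{-\ell}.$$
So $\mathbb E_f|\phi_f(\xi)|^2\le2\cdot2^{-\ell}$, and (7) follows.

Otherwise choose $n$ small points $s_1,\dots,s_n$. Lagrange interpolation gives
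$$\gamma(s)=\sum_{a=1}^n\lambda_a(s)\gamma(s_a),\qquad\lambda_a(s)=\prod_{a'\ne a}\frac{s-s_{a'}}{s_a-s_{a'}}.$$
The denominator of $\lambda_a$ divides $(s_a-1)!\,(2n-s_a)!$, which divides $Q$. For integers $1\le s\le3n$, the number $Q\lambda_a(s)$ is therefore an integer of absolute value at most $Q(3n)^{n-1}$. Consequently,
$$\|\xi\cdot z\|\le knQ(3n)^{n-1}\frac{2^\ell}\Lambda\le\frac{2^{-\ell}}{3n}.$$
Since $n\ge2$ and $|\phi_f|\le1$, inequality (7) holds in this case too.

**Independent sets.** Let $S$ be an independent set. Put $S_f=\{x:(x,f)\in S\}$ and $A=\bigcup_fS_f$, and define
$$g_f(y)=\Pr[\,y-w_f\in A\,],\qquad y\in\mathbb Z^n.$$
Each coordinate of $w_f$ lies in $[0,b/n]$, so $g_f$ is supported on at most $(1+1/n)^nb^n\le eb^n$ points.

The set $Z_f=S_f+L_f$ is invariant under translation by $w_f$. Hence
$$\sum_{y\in Z_f}g_f(y)=|A\cap Z_f|\ge|S_f|.$$
By independence, $x-z+L_f$ misses $A$ for every $x\in S_f$. Thus $g_f(y-z)=0$ for all $y\in Z_f$. The Cauchy–Schwarz inequality now gives
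$$|S_f|^2\le eb^n\sum_{y\in\mathbb Z^n}|g_f(y)-g_f(y-z)|^2.$$
By Parseval's identity and (7), the average of the last sum over $f$ is at most $8\cdot2^{-\ell}|A|\le8\cdot2^{-\ell}b^n$. Therefore
$$\frac{|S|}{K_0}=\frac{\mathbb E_f|S_f|}{b^n}\le\sqrt{8e}\;2^{-\ell/2}\le5\cdot2^{-\ell/2}.$$

**Choice of parameters.** Take $k=\lfloor c_1\sqrt{\ln K/\ln\ln K}\rfloor$ and $\ell=\lfloor2\epsilon k\rfloor$, where $c_1$ is a sufficiently small absolute constant. If $\ell\ge1$, then (6) gives $K_0\le K$, and the network achieves at least $\max(1/3,\,1/2-\epsilon)$ DoF per message. Hence
$$G_{\mathbb C}(K,\tfrac12-\epsilon)\ge\tfrac1{15}\,2^{\ell/2}.$$
If $\ell=0$, the same inequality holds for a network with one message. Since $\ell/2\ge\epsilon k-1/2$, the theorem follows. ∎

## References

[1] S. A. Jafar, "Topological interference management through index coding," arXiv:1301.3106.

[2] A. Blasiak, R. Kleinberg and E. Lubetzky, "Index coding via linear programming," arXiv:1004.1379.

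[3] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory* 55, 2009.

[4] K. Shanmugam, A. G. Dimakis and M. Langberg, "Graph theory versus minimum rank for index coding," arXiv:1402.3898.

[5] H. Maleki, V. R. Cadambe and S. A. Jafar, "Index coding: an interference alignment perspective," *IEEE Trans. Inf. Theory* 60, 2014.

[6] D. Bradač, "Off-diagonal Ramsey numbers," arXiv:2605.28793.

[7] N. Alon and V. Rödl, "Sharp bounds for some multicolor Ramsey numbers," *Combinatorica* 25, 2005.

[8] R. Wenger, "Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s," *J. Combin. Theory Ser. B* 52, 1991.

[9] F. R. K. Chung, "Diameters and eigenvalues," *J. Amer. Math. Soc.* 2, 1989.

[10] N. M. Katz, "An estimate for character sums," *J. Amer. Math. Soc.* 2, 1989.

[11] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.* 34, 2005.

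[12] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.* 9, 2007.

[13] A. Wigderson, "Improving the performance guarantee for approximate graph coloring," *J. ACM* 30, 1983.

[14] E. Chlamtáč and I. Haviv, "Linear index coding via semidefinite programming," *Combin. Probab. Comput.* 23, 2014.

[15] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory* 61, 1996.

[16] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity* 4, 1988.

[17] T. Kamae and M. Mendès France, "Van der Corput's difference theorem," *Israel J. Math.* 31, 1978.

[18] D. E. Daykin, "Distribution of bordered persymmetric matrices in a finite field," *J. Reine Angew. Math.* 203, 1960.
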